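\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde O}
\newcommand{\const}{\mathrm{const}}

\title{Exponentially many saddle points of prescribed high index for the logarithmic Thomson problem on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the solution landscape of $N$ equal charges with logarithmic interaction on the two-dimensional sphere. The Morse index of an equilibrium is at most $N-3$, and computations suggest that the number of equilibria grows exponentially. We prove an exponential lower bound for each index in the bulk of this range. For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for all large $N$ and every integer $k\in[\varepsilon N,(1-\varepsilon)N]$, there are at least $e^{cN}$ equilibria of index exactly $k$, distinct up to isometries and relabeling. Nondegeneracy is neither assumed nor asserted. The equilibria consist of nested rings of closely spaced charges surrounded by free charges. They are obtained from a minimax principle whose estimates are uniform in the number of rings, and hence in the index.
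\end{abstract}

\section{Introduction}
The solution landscape of an energy consists of its stationary points of all Morse indices and the connections between them. Under equality constraints it can be computed by the constrained high-index saddle dynamics \cite{YinHua}, for which a standard application is the Thomson problem of repelling charges on a sphere. Zhang, Zhang and Zheng \cite{ZZZ} pointed to the very high indices in this problem as a reason to seek error estimates that do not deteriorate with the index. Convergence of the discrete dynamics has since been analyzed in \cite{DuShi,HuGra}. These results concern one trajectory or one saddle point. They leave open a question that decides the size of the whole computation: which high indices occur, and how many saddle points have each of them?

The available evidence is mostly numerical. Exponential growth of the number of minima and of other stationary points was observed in \cite{Amo1,Cal,Erb,Meh}. For the logarithmic interaction, which is the energy in Smale's seventh problem \cite{Sma}, Amore, Figueroa and Ramos \cite{Amo2} explored the landscape for $N\le24$. They found about $0.17e^{0.48N}$ stationary points, with a bell-shaped distribution of the index. Rigorous classifications are available for at most six points \cite{Arm,Dra}, and symmetric equilibria are constructed in \cite{Lim}. Morse inequalities, as used for planar vortices in \cite{Rob}, count labeled configurations and give no growth after division by $N!$. Exponential counts at an index proportional to the dimension are known, in expectation, for Gaussian random energies \cite{Auf}. We know of no published result of this kind for charges on the sphere.

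In this paper we prove such a result for the logarithmic interaction. Let $\mathcal N(N,k)$ count the index-$k$ equilibria up to isometries and relabeling, a continuous family being counted once. We show that
\begin{equation}\label{main}
\mathcal N(N,k)\ge e^{c(\varepsilon)N}\qquad\text{for all }N\ge N_0(\varepsilon)\text{ and all integers }\varepsilon N\le k\le(1-\varepsilon)N.
\end{equation}
No index exceeds $N-3$, so \eqref{main} covers every possible limiting ratio $k/N$ except the two endpoints.

We associate an equilibrium with each member of a large family of trees. Every vertex other than the root becomes a ring of closely spaced charges, and the tree records how the rings are nested. There are three difficulties. The charges between the rings have no known structure, so we cannot linearize around them. The interaction has long range, so errors at the largest scale could destroy the smallest rings. Finally, the empty annuli around neighboring rings may touch and block the motion of the free charges. We address these by minimizing over the free charges, by an exact decomposition of the energy in which each ring acts as a conducting shield, and by a logarithmic cutoff at the contacts.

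Several tools are classical. The order of maximization and minimization is that of the local minimax method \cite{LiZ}. We also use the smearing of charges \cite{Ons}, the description of Coulomb energies by electric fields \cite{San}, the Fourier analysis of a regular polygon \cite{Hav}, and a packing argument of the type in \cite{Lie}.

Section 2 formulates the problem and decomposes the energy. Section 3 proves estimates for a single ring and for a single region between rings. Section 4 combines them into an existence theorem with an exact index formula. Section 5 proves \eqref{main}, and Section 6 discusses what remains open.

\section{Nested ring configurations on the sphere}
\subsection{Formulation of the logarithmic Thomson problem}
For distinct points $y_1,\dots,y_N$ of the unit sphere $S^2\subset\mathbb R^3$, let
\[
E(y)=-\sum_{i\ne j}\log|y_i-y_j|.
\]
An \emph{equilibrium} is a critical point of $E$ on $(S^2)^N$. Its \emph{index} is the number of negative eigenvalues of the Hessian. Consider the set of equilibria modulo $O(3)$ and permutations. We define $\mathcal N(N,k)$ as the number of its connected components on which the index is identically $k$.

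The possible indices are restricted by a standard argument, cf.\ \cite{And,Bel}.

\begin{lemma}\label{lemmax}
For $N\ge3$, every equilibrium has index at most $N-3$.
\end{lemma}
\begin{proof}
In stereographic coordinates,
$E=\const-\sum_{i\ne j}\log|z_i-z_j|+(N-1)\sum_i\log(1+|z_i|^2)$.
This function is strictly plurisubharmonic, so $D^2E[Y,Y]+D^2E[\mathrm iY,\mathrm iY]>0$ for $Y\neq0$. A real subspace $V$ on which $D^2E\le0$ therefore satisfies $V\cap\mathrm iV=0$, and $\dim V\le N$. The rotations give a three-dimensional subspace of the kernel.
\end{proof}

\subsection{Trees of rings}
Let $\lambda$ be the uniform measure on $S^2$ of total mass $N$. The \emph{mass} of a set is its $\lambda$-measure. Let $\mathcal T$ be a finite rooted tree. Every vertex $v$ carries an integer $M_v$, equal to $N$ at the root, and every other vertex also carries an integer $m_v$. The ring $v$ will consist of $m_v$ charges and enclose $M_v$ charges. Put $\Lambda(M)=\exp\sqrt{\log\log M}$. For a small constant $\eta>0$ and a large constant $M_*$ we assume the following.

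\medskip
\noindent\textbf{Assumption A:}
\begin{itemize}
\item[(A1)] $M_v\ge M_*$ for all $v$, and $\Lambda(M_v)^{-1}\le m_v/M_v\le\Lambda(M_v)$ if $v$ is not the root.
\item[(A2)] $M_v^{1-\eta}/\Lambda(M_v)\le M_u\le M_v^{1-\eta}$ for every child $u$ of $v$.
\item[(A3)] Closed caps of masses $(1+M_v^{-\eta})(M_u+m_u)$, one for each child $u$ of $v$, can be placed disjointly in an open cap of mass $M_v$, or in $S^2$ if $v$ is the root.
\end{itemize}

When a vertex $v$ is under discussion, we write $M=M_v$ and $r=(M/N)^{1/2}$. Constants $C$ depend at most on $\eta$. The letter $Q$ denotes a positive quantity bounded by $C\Lambda(M)^C$, so that $Q=(\log M)^{o(1)}$. We write $X\lesssim Y$ or $X=\tO(Y)$ if $|X|\le CM^{C_0\eta}Y$ with an absolute constant $C_0$. We fix $\eta$ so small that $C_0\eta<0.01$ for the finitely many $C_0$ that occur, and then take $M_*$ sufficiently large. \emph{No constant depends on $N$ or $\mathcal T$.} A vertex has $\tO(1)$ children.

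Give each nonroot vertex $u$ a frame in $SO(3)$, which determines a center $p_u$ and a longitude $\theta$. The cap centered at $p_u$ whose boundary contains $y$ has mass $s_u(y)=N(1-y\cdot p_u)/2$. Define $t=t_u$ by
\[
s_u=\tfrac N2\big(1+\tanh(T+t)\big),
\]
where $T$ is chosen so that $s_u=M_u+m_u/2$ at $t=0$. The coordinate $\zeta=t+\mathrm i\theta$ is conformal, and $d\lambda=\rho(t)\,dt\,d\theta/2\pi$ with $\rho=ds_u/dt$. The \emph{gap} of $u$ is
\[
A_u=\{M_u<s_u<M_u+m_u\}=\{-w_-<t<w_+\},
\]
and its two boundary circles are its \emph{edges}. Set $w=w_u=\min(w_-,w_+)/8$, so that $1/Q\le w\le1$ and $e^{w_\pm}\le Q$. The addition formula gives $\coth w_\pm=N/(m_u\cosh^2T)\mp\tanh T$, and hence
\begin{equation}\label{coth}
\coth w_++\coth w_-=4\rho(0)/m_u.
\end{equation}

Let $\partial v$ consist of the children of $v$ and, unless it is the root, $v$ itself. For $u\in\partial v$, let $\gamma_u$ be the outer edge of $A_u$ if $u$ is a child, and the inner edge if $u=v$. Its geodesic radius $r_u$ satisfies $rM^{-\eta}\le r_u\le Cr$. We allow the gaps to overlap slightly, and require for distinct children $u,u'$ that
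\begin{equation}\label{overlap}
\operatorname{dist}(p_u,p_{u'})\ge r_u+r_{u'}-rM^{-0.2},\qquad
\operatorname{dist}(p_u,p_v)\le r_v-r_u+rM^{-0.2}.
\end{equation}
The second condition is omitted at the root. Then no gap meets the zone $\{|t_u|\le7w_u\}$ of another vertex.

The circles $t_u=\pm w_u$ cut the sphere into \emph{cells} of two kinds. The \emph{core} of $u$ is $\{|t_u|<w_u\}$. The \emph{face} of $v$ is the region bounded by the cores of the vertices in $\partial v$. We put $m_u$ charges in the core of $u$. In the face of $v$ we put
\[
n_v=M_v-\sum_{u\text{ child of }v}(M_u+m_u)
\]
\emph{free} charges, all outside the zones $\{|t_u|<2w_u\}$.

\subsection{Decomposition of the energy}
On a cell $\Omega$, let $\langle g,h\rangle=\frac1{2\pi}\int_\Omega\nabla g\cdot\nabla h$ and $\|h\|^2=\langle h,h\rangle$. We write $\nu(h)=\int h\,d\nu$. Let $f$ assign to each circle $t_u=\pm w_u$ a real function of $\theta$ with mean zero and finite norm $|f|^2=\sum_\ell|\ell||f_\ell|^2$. We write $h\equiv f$ if $h-f$ is constant on each boundary circle of $\Omega$, the constants being arbitrary.

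Replace each charge by a smooth radial bump of unit mass, fixed profile and small radius $r_0$. Let $\mu$ be the sum of the bumps. The total charge of $\mu-\lambda$ inside any boundary circle is determined by $\mathcal T$. We form $\mu_\Omega$ from $(\mu-\lambda)|_\Omega$ by adding this charge uniformly on each inner boundary circle and subtracting it uniformly on the outer one. Then each $\mu_\Omega$ has total mass zero, and $\sum_\Omega\mu_\Omega=\mu-\lambda$. If $\Omega$ contains $n$ charges, define
\begin{equation}\label{J}
J_\Omega=\lim_{r_0\to0}\Big(\sup_{h\equiv f}\big\{2\mu_\Omega(h)-\|h\|^2\big\}+n\log r_0\Big).
\end{equation}
This depends only on $\Omega$, the charges in it, and $f$ on its boundary.

\begin{lemma}\label{lemdec}
Each $J_\Omega$ is smooth in the charges, the frames and $f$. The sum $\mathcal L=\sum_\Omega J_\Omega$ is a strongly concave quadratic function of $f$, and
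\[
E=\const+\max_f\mathcal L,
\]
where the constant depends only on $\mathcal T$.
\end{lemma}
\begin{proof}
The difference of two concentric bumps has a compactly supported radial potential. Thus changing a small $r_0$ changes the supremum in \eqref{J} only by a constant, and we may keep $r_0$ fixed. Likewise, $E$ equals a constant plus the supremum of $2(\mu-\lambda)(h)-\|h\|^2$ over $H^1(S^2)$.

Restriction to the cells bounds this supremum by the maximum over $f$ of the sum of the suprema in \eqref{J}. Conversely, functions $h\equiv f$ on the cells can be glued after adding constants, because the adjacency graph of the cells is a tree. The constants do not matter, since each $\mu_\Omega$ has mass zero.

For smoothness, pull back to a fixed cell by a smooth family of diffeomorphisms that are rotations near its boundary. We obtain a coercive quadratic problem with smooth coefficients. The part quadratic in $f$ is minus the least Dirichlet energy of an extension, which gives strong concavity.
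\end{proof}

Let $Hf$ minimize $\|g\|$ among $g\equiv f$, and let $\|\nu\|_*=\sup\{\nu(g):g\equiv0,\ \|g\|\le1\}$. Suppose that $\mu_\Omega(h)=\langle\psi,h\rangle+\nu(h)$ with $\psi\equiv0$. Substituting $h=\psi+g$ shows that the supremum in \eqref{J} is
\begin{equation}\label{shift}
\|\psi\|^2+2\nu(\psi)+\sup_{g\equiv f}\{2\nu(g)-\|g\|^2\}
=\|\psi\|^2+2\nu(\psi)+\|\nu\|_*^2+2\nu(Hf)-\|Hf\|^2.
\end{equation}

\section{Auxiliary estimates}
Assumption A is in force throughout this section.

\subsection{Estimates on a core}
Fix a nonroot vertex $u$, and write $M=M_u$, $m=m_u$ and $L=\lfloor M^\eta\rfloor$. We place its charges at
\[
\zeta_j=\alpha_j+\mathrm i(\theta_j+\tau_j),\qquad\theta_j=2\pi j/m.
\]
Expand $\alpha_j=\sum_{-m/2<\ell\le m/2}\hat\alpha_\ell e^{\mathrm i\ell\theta_j}$, and $\tau_j$ likewise. Let $\|(\alpha,\tau)\|_p=\sum_\ell(1+|\ell|)^p(|\hat\alpha_\ell|+|\hat\tau_\ell|)$. The frame accounts for three degrees of freedom, so we impose $\hat\tau_0=\hat\alpha_{\pm1}=0$. We set
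\[
a_\ell=m\hat\alpha_\ell/2\quad(2\le|\ell|\le L),\qquad a=\sum_{2\le|\ell|\le L}a_\ell e^{\mathrm i\ell\theta},
\]
and collect all remaining coefficients of $(\alpha,\tau)$ in $\xi$.

Let $U_u$ be harmonic in each half of the gap, equal to $\pm a$ at $t=0^\pm$, and zero on the edges and beyond. We write the boundary data as
\[
f^\pm=U_u|_{t=\pm w}+b^\pm,\qquad z_u=(a,b^+,b^-),\qquad|z_u|^2=|a|^2+|b^+|^2+|b^-|^2.
\]
Let $B_u$ be piecewise harmonic in the gap, equal to $b^\pm$ at $t=\pm w$, and zero at $t=0$, on the edges and beyond. For each of the two adjacent faces, define $W_u^\pm=\|U_u\|^2+2\langle U_u,B_u\rangle$, with integrals over that face. This is a quadratic form in $(a,b^\pm)$ that does not depend on the frames.

\begin{lemma}\label{lemring}
For $|z_u|\le2M^{0.6}$, the equation $\partial_\xi J_{\rm core}=0$ has a unique solution $\xi(z_u)$ with $\|\xi\|_1\le M^{-\eta}$. It is smooth in $z_u$, and $\|(\alpha,\tau)\|_1\lesssim M^{-0.4}$. At this solution, $\partial_\xi^2J_{\rm core}$ is invertible and has exactly $m$ positive eigenvalues. The function $R_u(z_u)=J_{\rm core}|_{\xi=\xi(z_u)}-W_u^+-W_u^-$ satisfies
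\begin{equation}\label{R}
R_u=\const-q(a)-\tilde q(b^+)-\tilde q(b^-)+\tO(M),\qquad D^2R_u\le-1/Q,
\end{equation}
where $q$ and $\tilde q$ are positive definite quadratic forms.
\end{lemma}
\begin{proof}
We apply \eqref{shift} with $\psi=\beta(t)-m|t|/2$, where $\beta''=\rho$ and $\beta(0)=\beta'(0)=0$. Then $\nu$ is the sum of the charges minus the uniform measure of mass $m$ on $t=0$. By separation of variables, $\|\nu\|_*^2$ has the kernel $\Gamma-K$, where
\begin{align*}
\Gamma&=-\log\Big|2\sinh\frac{\zeta-\zeta'}2\Big|=-\frac{|t-t'|}2+\sum_{\ell\ge1}e^{-\ell|t-t'|}\frac{\cos\ell(\theta-\theta')}\ell,\\
K&=\sum_{\ell\ge1}\big[(1-\tanh\ell w)\cosh\ell t\cosh\ell t'+(\coth\ell w-1)\sinh\ell t\sinh\ell t'\big]\frac{\cos\ell(\theta-\theta')}\ell.
\end{align*}
The terms containing $m|t|$ cancel. Since the length element is $|d\zeta|/\cosh(T+t)$, removal of the self-energies gives, up to a constant,
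\[
J_{\rm core}=\sum_{i\ne j}\Gamma(\zeta_i,\zeta_j)-\sum_{i,j}K(\zeta_i,\zeta_j)+\sum_j\big[2\beta(\alpha_j)-\log\cosh(T+\alpha_j)+2Hf(\zeta_j)\big]-\|Hf\|^2.
\]

We first compute the quadratic part at $(\alpha,\tau,f)=0$. By the identity
$\sum_{j=1}^{m-1}\sin^2(\pi j\ell/m)/\sin^2(\pi j/m)=|\ell|(m-|\ell|)$,
the terms $\Gamma$ and $\beta$ contribute
\begin{equation}\label{polygon}
\sum_\ell\Big[\frac m2|\ell|(m-|\ell|)\big(|\hat\tau_\ell|^2-|\hat\alpha_\ell|^2\big)+m\rho(0)|\hat\alpha_\ell|^2\Big].
\end{equation}
We discard terms of relative size $\tO(1/M)$. These come from $\log\cosh$, from the ratio $|\ell|/m$ for $|\ell|\le L$, and from the modes $|\ell|>L$ of $K$ and $Hf(\zeta_j)$, which carry a factor $e^{-|\ell|w}$. For $\ell=0$ and $|\ell|>L$, only \eqref{polygon} and $-\|Hf\|^2$ remain. For $1\le\ell\le L$, put $c_\ell=m\hat\tau_\ell/2$, $f^\pm_\ell=f_e\pm f_o$ and $a_1=0$. Each of the modes $\pm\ell$ contributes
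\begin{align*}
\frac{4\rho(0)}m|a_\ell|^2&+2\ell\tanh(\ell w)\big(|c_\ell|^2-|f_e|^2\big)+\frac{4\ell\operatorname{Re}(\mathrm i\bar c_\ell f_e)}{\cosh\ell w}\\
&-2\ell\coth(\ell w)\big(|a_\ell|^2+|f_o|^2\big)+\frac{4\ell\operatorname{Re}(\bar a_\ell f_o)}{\sinh\ell w}.
\end{align*}
The $\xi$-block is diagonal. It is positive on $\hat\alpha_0$ and on the $m-1$ coefficients of $\tau$. It is negative on $\hat\alpha_\ell$ for $|\ell|>L$, because $\rho(0)/m\le Q$. Eliminating $\xi$ leaves, to the same accuracy,
\begin{equation}\label{schur}
\frac{4\rho(0)}m\sum_\ell|a_\ell|^2-D(a,f^+)-D(-a,f^-),
\end{equation}
where
\[
D(a,f)=\sum_{\ell\ne0}|\ell|\Big[\coth(|\ell|w)\big(|a_\ell|^2+|f_\ell|^2\big)-\frac{2\operatorname{Re}(\bar a_\ell f_\ell)}{\sinh|\ell|w}\Big].
\]
No term couples $f^+$ to $f^-$. This is the shielding by the ring.

The quantity $D(\pm a,f^\pm)$ is the energy of $U_u+B_u$ on one half of the core, and $U_u$ is orthogonal to $B_u$ on each half of the gap. Subtracting $W_u^++W_u^-$ from \eqref{schur} and using \eqref{coth}, we obtain $-q(a)-\tilde q(b^+)-\tilde q(b^-)$ with
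\[
q(a)=\sum_\ell\sum_\pm\big(|\ell|\coth(|\ell|w_\pm)-\coth w_\pm\big)|a_\ell|^2,\qquad
\tilde q(b)=\sum_\ell|\ell|\coth(|\ell|w)|b_\ell|^2.
\]
The function $x\coth x$ is convex, with derivative at least $\min(x,1)/C$ for $x>0$. As $a$ has only modes $|\ell|\ge2$, we get $q(a)\ge|a|^2/Q$. Also $\tilde q(b)\ge|b|^2$.

It remains to control the nonlinear terms. Let $\mathcal G=m^{-1}(\partial_{\alpha_j}J_{\rm core},\partial_{\tau_j}J_{\rm core})_j$. The norm $\|\cdot\|_0$ is submultiplicative on sequences. For $0<|j|\le m/2$, the sequence $i\mapsto\zeta_{i+j}-\zeta_i-\mathrm i\theta_j$ has $\|\cdot\|_0$-norm at most $|\theta_j|\,\|(\alpha,\tau)\|_1$. Expand $\coth((\zeta_{i+j}-\zeta_i)/2)$ in a power series, which is bounded by $Cm/|j|$, and sum over $j$. Treat $K$ and $Hf$ by their Fourier series. We find that $\mathcal G$ extends holomorphically to
\[
\|(\alpha,\tau)\|_1<w/C,\qquad|f|<M,
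\]
and that $\|\mathcal G\|_0\le Q\log M$ there. By symmetry of the polygon, $\|\mathcal G(0)\|_0\le C/m$.

The diagonal $\xi$-block computed above, as a linearization of $\mathcal G$, has an inverse of norm at most $Q$ from $\|\cdot\|_0$ to $\|\cdot\|_1$. For complex $|z_u|\le M^{1-4\eta}$ and $\|\xi\|_1\le M^{-\eta}$, Cauchy's estimate shows that the true block differs from it by at most $QM^{-\eta}\log M$. Hence the true block is invertible, and it has the same signature at real points. The contraction principle gives a unique holomorphic solution, and $\|(\alpha,\tau)\|_1\lesssim(1+|z_u|)/M$.

On this complex ball $R_u-R_u(0)\lesssim M^2$, so $D^3R_u\lesssim1/M$ on the ball of half the radius. At $z_u=0$ the gradient is $\tO(1)$, and the Hessian differs from that of the quadratic model by $\tO(1/M)$. Taylor's formula proves \eqref{R}.
\end{proof}

\subsection{Transport of the free charges}
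Fix a vertex $v$ with face $\Omega$, and write $M=M_v$ and $n=n_v$. Sums over $u$ now run over $\partial v$. We write $a=(a_u)$, $b=(b_u)$ and $z=(a,b)$, where $b_u$ and $W_u$ refer to the side of $u$ facing $\Omega$. On $\Omega$ set
\[
\sigma=\Big(1-\sum_u1_{A_u}\Big)\lambda,\qquad U=\sum_uU_u,\qquad e=\sum_ue_u,\qquad e_u=-\Delta U_u/2\pi.
\]
The signed measure $\sigma$ has mass $n$. The measure $e_u$ is supported on $\gamma_u$ and has mass zero. When the rings deform, the free charges must move so as to produce $e$. The next lemma provides this motion.

\begin{lemma}\label{lemflow}
Under \eqref{overlap} there is a divergence-free field $X$ on $\Omega$, linear in $a$ and smooth in the frames, that vanishes on the zones $\{|t_u|\le5w_u\}$ and satisfies
\begin{gather}
|\nabla^jX|\lesssim|a|M^{-1}r^{1-j},\qquad0\le j\le5,\label{X}\\
\Big|\int X\cdot\nabla g\,d\sigma-e(g)\Big|\le\frac{Q|a|}{\sqrt{\log M}}\|g\|,\qquad g\in H^1(\Omega).\label{leak}
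\end{gather}
If the centers are placed as in (A3), the left side of \eqref{leak} is zero.
\end{lemma}
\begin{proof}
Orient $\gamma_u$ as a boundary of $A_u$. Define $\Psi_u(\theta)$, with mean zero, by $e_u(g)=-\frac1{2\pi}\oint_{\gamma_u}g\,d\Psi_u$. Its Fourier coefficients have moduli $|(a_u)_\ell|/\sinh(|\ell|w_\pm)$. Its derivatives of any fixed order are therefore bounded by $Q|a_u|$. Extend $\Psi_u$ independently of $t_u$. For $u=v$, also cut it off between $t_v=-w_--1$ and $t_v=-w_--2$. At the root put $\Psi_v=0$.

Let $\kappa=M^{-\eta}$, and let $\chi$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a child $u$ define
\[
\phi_u=\frac{s_u}{M_u+m_u}-1,\qquad\chi_u=\chi\Big(\frac{\log\phi_u}{\log\kappa}\Big),\qquad h_u=\Psi_u+\Psi_v(p_u)-\Psi_v,
\]
with $\chi_u=1$ where $\phi_u\le0$. Let $\Psi$ be $\Psi_v+\sum_{u\ne v}\chi_uh_u$, multiplied by cutoffs that vanish for $|t_u|\le5w_u$ and equal $1$ for $|t_u|\ge6w_u$. Define $X$ by $(X\cdot\nabla g)\,d\lambda=dg\wedge d\Psi/2\pi$. It is divergence-free, and \eqref{X} follows from $Nr^2=M$. Stokes' theorem gives
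\begin{equation}\label{stokes}
\int X\cdot\nabla g\,d\sigma=-\frac1{2\pi}\sum_u\oint_{\gamma_u}g\,d\Psi
=e(g)-\frac1{2\pi}\sum_u\sum_{u'\ne u,v}\oint_{\gamma_u}g\,d(\chi_{u'}h_{u'}).
\end{equation}
The last sum vanishes for a placement as in (A3).

In general, consider a nonzero term $(u,u')$. Since $\phi_{u'}$ is an affine function on $\mathbb R^3$, its restriction to $\gamma_u$ is $\phi_0+\phi_1(1-\cos\vartheta)$, where $\vartheta=\theta-\theta_0\in[-\pi,\pi]$. By \eqref{overlap}, $\phi_0\ge-\kappa^2$. The distance between the two centers is at least $r_u/2$, so $(r_u/r_{u'})^2/C\le\phi_1\le M$. Thus $\chi_{u'}$ restricts to an even function $\tilde\chi(\vartheta)$ supported in $|\vartheta|\le C\sqrt\kappa\,r_{u'}/r_u$.

Where $\phi_{u'}\ge\kappa^2$ we have $|\partial_\vartheta\phi_{u'}|\le2(\phi_{u'}-\phi_0)/|\vartheta|\le4\phi_{u'}/|\vartheta|$. It follows that
\[
|\tilde\chi'(\vartheta)|\le\min\Big(M^2,\frac C{|\vartheta|\log M}\Big),\qquad\int_0^\pi\vartheta|\tilde\chi'|^2\,d\vartheta\le\frac C{\log M}.
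\]
Extend $\tilde\chi$ radially in the coordinate $\zeta$ of $u$, about the point $\theta_0$ of $\gamma_u$. The extension has Dirichlet energy at most $C/\log M$. It is supported in a disc in $\Omega$ of radius $C\sqrt\kappa\,r_{u'}$, on which
\[
|h_{u'}|+r_{u'}|\nabla h_{u'}|\le Q\,l_{u'},\qquad l_{u'}:=|a_{u'}|+(r_{u'}/r)|a_v|,
\]
with $a_v=0$ at the root. By Stokes' theorem on the part of this disc in $A_u$, the term $(u,u')$ is at most $Ql_{u'}(\log M)^{-1/2}$ times the $L^2$ norm of $\nabla g$ on the disc.

The radii of the children agree up to a factor $Q$. Hence each $u'$ occurs in at most $Q$ nonzero terms, and each point lies in at most $Q$ discs. Moreover, $\sum r_{u'}^2\le Cr^2$ implies $\sum l_{u'}^2\le C|a|^2$. The Cauchy--Schwarz inequality gives \eqref{leak}.
\end{proof}

Let $\Phi_a$ be the time-one flow of $X$, extended by the identity outside $\Omega$. From now on $|z|\le2M^{0.6}$. Then $\Phi_a$ moves points by at most $d=\tO(rM^{-0.4})$ and changes distances by a factor $1+\tO(M^{-0.4})$.

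\subsection{Estimates on a face}
The variable $x=x_v$ consists of the frames of the children and of distinct points $x_1,\dots,x_n\in\Omega$, all relative to the frame of $v$. The free charges are placed at $y_i=\Phi_a(x_i)$.

Let $\psi_u(t_u)$ solve $\psi_u''=\rho$ in $A_u\cap\Omega$, with $\psi_u=\psi_u'=0$ on $\gamma_u$, and extend it by zero. On its support, $\psi_u$ equals $N\operatorname{dist}(\cdot,\gamma_u)^2$ up to a factor $Q$. Put
\[
\psi=\sum_u\psi_u,\qquad\Theta=\sum_{u\ne u'}\int_{A_{u'}}\psi_u\,d\lambda\ge0.
\]
Let $\Omega'$ be the part of $\Omega$ outside the zones $\{|t_u|<3w_u/2\}$. If the free charges have a density $\omega$ of mass $n$ in $\Omega'$, then \eqref{shift} holds with this $\psi$ and $\nu=\omega-\sigma$. Integration by parts gives $\|\psi\|^2=\const-\Theta$, and we have $\nu(\psi)=\omega(\psi)+\Theta$.

Now replace $g$ by $U+g$ in \eqref{shift} and add $\sum_uW_u$. Since $\langle U_u,g\rangle=e_u(g)+\langle U_u,B_u\rangle$ for $g\equiv b$, the result is, up to a constant,
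\begin{equation}\label{F}
F[\omega;z]=\Theta+2\omega(\psi)+2\nu(U)-\sum_{u\ne u'}\langle U_u,U_{u'}\rangle+\sup_{g\equiv b}\big\{2(\nu-e)(g)-\|g\|^2\big\}.
\end{equation}
Define $F_v(x;z)$ as the limit of $F[\omega;z]+n\log(r_0/r)$ for bumps of radius $r_0\to0$ at the $y_i$. Thus
\begin{equation}\label{FJ}
F_v=J_\Omega+\sum_uW_u+\const.
\end{equation}

We also need a description by pair interactions. In $H^1(S^2)/\mathbb R$, consider the orthogonal complement of the functions that are constant on each component of $S^2\setminus\Omega$. Its elements $h$ are harmonic in $\Omega$. Normalize them to vanish at a fixed point of $\Omega'$. Interior estimates, together with paths of length $\tO(r)$ in $\Omega'$, give $|\nabla^jh|\lesssim r^{-j}\|h\|$ on $\Omega'$. The same bound holds for $Hf$, and $\|Hf\|\le Q|z|$.

If $K_\Omega$ is the reproducing kernel of this complement, then $\|\nu\|_*^2$ has the kernel
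\[
G(y,y')=-\log(|y-y'|/r)-K_\Omega(y,y').
\]
Here $K_\Omega$ is positive semidefinite, and its derivatives of order $j$ on $\Omega'\times\Omega'$ are $\tO(r^{-j})$. Apart from a quadratic polynomial in $z$ independent of $\omega$, the value $F[\omega;z]$ equals
\begin{equation}\label{pair}
\iint G\,d\omega\,d\omega+\omega(V+2Hf),\qquad V=2\psi-2\int G(\cdot,y')\,d\sigma(y').
\end{equation}
The jumps in the Laplacians of the two terms of $V$ cancel, so $\Delta V$ is constant. Hence $|\nabla^jV|\lesssim Mr^{-j}$ on $\Omega'$. For point charges, \eqref{pair} holds with the diagonal logarithms omitted and a constant $O(n)$ added.

By \eqref{X}, the $j$th derivative of $\Phi_a(x_i)-\Phi_a(x_{i'})$ in $a$ is $\tO(M^{-j}|x_i-x_{i'}|)$ for $j\le3$. Differentiating \eqref{pair} term by term therefore gives
\begin{equation}\label{third}
D_z^3F_v\lesssim1/M.
\end{equation}

We call $x$ \emph{admissible} if \eqref{overlap} holds, no $x_i$ lies in a zone $\{|t_u|<2w_u\}$, and
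\[
F_v(x;0)\le M^{1.1}.
\]
The admissible $x$ form a compact set $\mathcal X_v$, since $F_v(x;0)\to\infty$ at collisions.

For the rest of this section, $\omega$ is the sum of the bumps of radius $r_0=rM^{-2}$ at the $x_i$. We put $\nu=\omega-\sigma$ and $\omega_a=(\Phi_a)_\#\omega$. By the mean value inequality, the logarithmic interaction of two bumps is at most that of their centers plus a constant $O(r_0^2)$, with equality for disjoint bumps. Let $S\ge0$ be the sum of the deficits in this inequality over all $i\ne j$, and set
\[
\mathcal E=\Theta+2\omega(\psi)+\|\nu\|_*^2+S.
\]

\begin{lemma}\label{lemadm}
Let $x$ be admissible. Then $\mathcal E=F_v(x;0)+\tO(M)\le2M^{1.1}$, and the inequalities \eqref{overlap} are strict. At most $CM^{1.1}$ pairs satisfy $|x_i-x_j|\le2N^{-1/2}$. The set $\mathcal B$ of points within $rM^{-0.3}$ of an edge satisfies $(\lambda+\omega+\omega_a)(\mathcal B)\lesssim M^{0.7}$. Finally,
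\begin{equation}\label{smear}
F_v(x;z)=F[\omega_a;z]+S+\tO(M).
\end{equation}
\end{lemma}
\begin{proof}
Smearing changes the smooth terms of \eqref{pair} by $\tO(1)$, and the self-energies total $O(M\log M)$. This proves \eqref{smear} for $a=0$ and the formula for $\mathcal E$. If equality held in \eqref{overlap}, two gaps would share a disc of radius $rM^{-0.2}/4$ at distance at least $rM^{-0.2}/4$ from their edges. This would give $\Theta\ge M^{1.2}/Q$, which is impossible.

Let $P$ be the number of ordered pairs, including $i=j$, at distance at most $2N^{-1/2}$. A covering argument shows that at most $CP$ pairs are at distance at most $8N^{-1/2}$. Let $g$ be the sum over $i$ of cutoffs equal to $1$ within $3N^{-1/2}$ of $x_i$ and to $0$ beyond $4N^{-1/2}$. Then $g\equiv0$, $\|g\|^2\le CP$ and $\nu(g)\ge P-Cn$. Hence $P\le C(n+\|\nu\|_*^2)\le CM^{1.1}$.

Next take $0\le g\le1$ equal to $1$ within $2rM^{-0.3}$ of the edges and to $0$ beyond $3rM^{-0.3}$. We can arrange $\|g\|\lesssim M^{0.15}$, so that $\omega(g)\le\lambda(g)+\|\nu\|_*\|g\|\lesssim M^{0.7}$. Since $d<rM^{-0.3}$, this gives the bound on $\mathcal B$.

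For general $a$, it remains to compare the point and smeared sums of the kernel
\[
\log\frac{|\Phi_a(y)-\Phi_a(y')|}{|y-y'|}.
\]
This kernel is $\tO(M^{-0.4})$, and its gradient is at most $C/|y-y'|$. The $P$ close pairs contribute an error $\tO(M^{0.7})$. The other pairs contribute at most $CM^2r_0N^{1/2}=CM^{0.5}$.
\end{proof}

\begin{lemma}\label{lemface}
For admissible $x$ and $|z|\le2M^{0.6}$,
\begin{align}
F_v(x;z)&\ge-\tO(M)\quad\text{if }b=0,\label{lower}\\
D_z^2F_v(x;z)&\le Q/\log M.\label{hess}
\end{align}
Moreover, there is an admissible $x_v^0$ such that
\begin{equation}\label{ref}
F_v(x_v^0;z)\le\tO(M)\qquad\text{for all }|z|\le2M^{0.6}.
\end{equation}
\end{lemma}
\begin{proof}
We estimate \eqref{F} for the density $\omega_a$, writing $\nu_a=\omega_a-\sigma$. We have $|\nabla U_u|\lesssim M^{0.6}/r$, and $U_u$ vanishes on $\gamma_u$, while $\psi_u$ grows quadratically from $\gamma_u$. Consequently,
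\[
|U_u|\le\tfrac12\psi_u+\tO(M^{0.2})1_{\mathcal B},\qquad
\psi_u\circ\Phi_a\le Q\psi_u+\tO(M^{0.2})1_{\mathcal B}.
\]
Lemma \ref{lemadm} gives
\[
|2\nu_a(U)|\le\omega_a(\psi)+\Theta+\tO(M^{0.9}),\qquad\omega_a(\psi)\le Q\mathcal E+\tO(M^{0.9}).
\]
The overlaps of the gaps have area $\tO(r^2M^{-0.2})$, so $\sum_{u\ne u'}\langle U_u,U_{u'}\rangle\lesssim M$. If $b=0$, the supremum in \eqref{F} is nonnegative. Together with \eqref{smear}, this proves \eqref{lower}.

For arbitrary $b$, the supremum is at most the squared dual norm of $\nu_a-e$ on $H^1(\Omega)/\mathbb R$. Let $e_X(g)=\int X\cdot\nabla g\,d\sigma$. Then
\[
(\nu_a-e)(g)=\nu(g\circ\Phi_a)+\int_0^1e_X(g\circ\Phi_{sa}-g)\,ds+(e_X-e)(g).
\]
For the first term, cut $g\circ\Phi_a$ off to its mean value in each annulus of $\Omega\setminus\Omega'$. This does not change its integral against $\nu$. By Poincar\'e's inequality, the term is at most $Q\|\nu\|_*\|g\|$.

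For the second term, \eqref{stokes} shows that $e_X$ is a measure on the edges with density $\tO(M^{0.6}/r)$. Divide each edge into arcs of length about $d$. Apply the trace and Poincar\'e inequalities, on a disc of radius $Cd$, to each arc and its image. This yields
\[
\|g\circ\Phi_{sa}-g\|_{L^2(\gamma_u)}\le Cd^{1/2}\|g\|,
\]
so the second term is $\tO(M^{0.4})\|g\|$. The third term is bounded by \eqref{leak}. Altogether,
\begin{equation}\label{upper}
F_v(x;z)\le\tO(\mathcal E+M)+Q|z|^2/\log M,
\end{equation}
and the last term is absent for a placement as in (A3).

For $|z|=M^{0.6}$, the estimates \eqref{third}, \eqref{lower} and \eqref{upper} give
\[
D_z^2F_v(x;0)[z,z]=F_v(x;z)+F_v(x;-z)-2F_v(x;0)+\tO(M^{0.8})\le Q|z|^2/\log M.
\]
Another use of \eqref{third} extends this to \eqref{hess}.

To find $x_v^0$, place the centers as in (A3), so that $\sigma\ge0$ and $\Theta=0$. Choose the $x_i$ independently with law $\sigma/n$. Then $\psi(x_i)=0$, and the contribution of $-K_\Omega$ to $\|\nu\|_*^2$ is nonpositive. The expectation of $F_v(x;0)$ is therefore at most
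\[
Cn+\frac1n\iint\log\frac{|y-y'|}r\,d\sigma\,d\sigma\le CM.
\]
Some realization is thus admissible and has $\mathcal E\lesssim M$. Now \eqref{ref} follows from \eqref{upper}.
\end{proof}

\begin{lemma}\label{lemstray}
Suppose that $x$ is admissible and that some $x_i$ lies on a circle $|t_u|=2w_u$. Then there are an admissible $x'$ and $\delta>0$ such that $F_v(x';z)\le F_v(x;z)-\delta$ for all $|z|\le2M^{0.6}$.
\end{lemma}
\begin{proof}
Let $Z$ be the field $\pm\partial_{t_u}$ pointing away from the core, multiplied by a nonnegative cutoff equal to $1$ at $|t_u|=2w_u$ and to $0$ for $|t_u|\ge3w_u$. We move the $x_j$ along $Z$. Let $\mathcal I$ be the set of $j$ with $|t_u(x_j)|\le4w_u$. For these points $y_j=x_j$ and $\psi(x_j)\ge M_u/Q$. Hence $\#\mathcal I\lesssim M^{0.1}$.

Differentiate \eqref{pair} along this motion. The term $2\sum_j\psi(y_j)$ has derivative at most $-M_u/Q$. The term containing $Hf$ contributes $\tO(M^{0.7})$. Since $Z$ is Lipschitz, each pair in $\mathcal I$, and each diagonal term, contributes $\tO(1)$.

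What remains for each moving point $y_j$ is the integral of $2Z(y_j)\cdot\nabla_yG(y_j,\cdot)$ against $\sum_{l\notin\mathcal I}\delta_{y_l}-\sigma$. This measure vanishes on $\{|t_u|<4w_u\}$ and on the other zones $\{|t_{u'}|<2w_{u'}\}$. We may therefore cut off the integrand to a function $g\equiv0$ with $|g|+r|\nabla g|\lesssim1$. The integral then differs from $\nu(g)=\tO(M^{0.55})$ by $\tO(\#\mathcal I+n(d+r_0)/r)=\tO(M^{0.6})$.

The total derivative is at most $-M_u/Q+\tO(M^{0.7})<0$, uniformly in $z$. A short motion gives the claimed decrease. It preserves admissibility, because the decrease holds at $z=0$ too.
\end{proof}

\section{Index-robust construction of saddle points}
We now combine the local estimates. Each comparison involves only a vertex and its near neighbors in the tree, so errors do not accumulate as the number of rings grows.

\begin{theorem}\label{thmtree}
Suppose that $\mathcal T$ satisfies Assumption A. Then there is a nonempty compact set $\mathcal Z(\mathcal T)$ of equilibria, open in the set of all equilibria, whose members have rings nested according to $\mathcal T$ and index exactly
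\begin{equation}\label{index}
k(\mathcal T)=\sum_{u\ne\mathrm{root}}(m_u-3).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the minimax problem.} Let $\mathcal X=\prod_v\mathcal X_v$ and $\mathcal D=\prod_u\{|z_u|\le M_u^{0.6}\}$. Define
\[
\mathcal F(x,z)=\sum_uR_u(z_u)+\sum_vF_v(x_v;z),\qquad(x,z)\in\mathcal X\times\mathcal D.
\]
The part of $z$ that enters $F_v$ has norm at most $2M_v^{0.6}$, so Section 3 applies. By \eqref{FJ}, the terms $W_u^\pm$ cancel. Thus $\mathcal F$ equals $\mathcal L$ at $\xi=\xi(z)$, up to a constant.

Each ring borders two faces, and $Q^2/\log M\to0$. Hence \eqref{R} and \eqref{hess} give
\begin{equation}\label{concave}
D_z^2\mathcal F[\dot z,\dot z]\le-\sum_u|\dot z_u|^2/Q_u,\qquad Q_u=C\Lambda(M_u)^C.
\end{equation}
For each $x$ there is a unique maximizer $z(x)\in\mathcal D$, and it depends continuously on $x$. Let $x$ be any minimizer of $\mathcal M(x)=\mathcal F(x,z(x))$ on $\mathcal X$, and put $z^*=z(x)$.

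\emph{Step 2: no constraint is active.} Fix $v$, and let $\mathcal V$ consist of $v$, its children and its parent, if it has one. Form $x'$ by replacing $x_{v'}$ with $x^0_{v'}$ for all $v'\in\mathcal V$. Then $x'\in\mathcal X$, because all variables are taken relative to the frame of their own vertex. Let $z'=z(x')$. Form $z''\in\mathcal D$ from $z'$ by setting $b=0$ on every boundary circle of a face in $\mathcal V$, and $a_u=0$ for $u\in\partial v$. In particular, $z''_u=0$ for $u\in\partial v$.

Compare $\mathcal F(x,z'')$ with $\mathcal F(x',z')$. The faces outside $\mathcal V$ contribute equally. Only $\tO(1)$ ring terms differ, and by \eqref{R} each satisfies $R_u(z''_u)\ge R_u(z'_u)-\tO(M_v)$. For the faces in $\mathcal V$ we use \eqref{ref} at $(x',z')$. For those other than $v$ we use \eqref{lower} at $(x,z'')$. This gives
\[
\mathcal F(x,z'')\ge\mathcal F(x',z')+F_v(x_v;0)-\tO(M_v).
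\]
On the other hand, minimality of $x$ and \eqref{concave} give
\[
\mathcal F(x',z')\ge\mathcal F(x,z^*)\ge\mathcal F(x,z'')+\sum_{u\in\partial v}\frac{|z_u^*|^2}{2Q_u}.
\]
Therefore
\[
F_v(x_v;0)+\sum_{u\in\partial v}\frac{|z_u^*|^2}{2Q_u}\le\tO(M_v).
\]
In view of \eqref{lower}, we obtain $F_v(x_v;0)<M_v^{1.1}$ and $|z_u^*|<M_u^{0.6}$ at all vertices. The inequalities \eqref{overlap} are strict by Lemma \ref{lemadm}. No $x_i$ lies on a circle $|t_u|=2w_u$, since otherwise Lemma \ref{lemstray} would lower $\mathcal M$. Thus $x$ and $z^*$ are interior points. By the implicit function theorem, $\mathcal M$ is smooth near $x$. It follows that $\mathcal L$ is stationary in $(x,z,\xi)$.

\emph{Step 3: the configuration is an equilibrium.} In the coordinates of a ring, the infinitesimal rotations are spanned by $\partial_\theta$ and the fields
\[
\frac{\cosh(T+t)\cos(\theta-\theta_0)\,\partial_t-\sinh(T+t)\sin(\theta-\theta_0)\,\partial_\theta}{\cosh T}.
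\]
Since $(\alpha,\tau)$ is small, they change $\hat\tau_0$ and $\hat\alpha_{\pm1}$ independently. Hence the frame, $a$ and $\xi$ are local coordinates for the charges of the ring. Once all rings are given, the maps $x_i\mapsto y_i$ are diffeomorphisms. Thus $(x,z,\xi)\mapsto(y,f)$ is a local diffeomorphism, and $\mathcal L$ is stationary in $(y,f)$. By Lemma \ref{lemdec}, $f$ is the maximizer for $y$, and $\nabla E(y)=0$.

\emph{Step 4: the index.} For a quadratic form, consider the largest dimension of a subspace on which it is nonnegative. This number is additive when an invertible block is separated from its Schur complement. It is the same for $D^2E$ and $D^2\mathcal L$, because the $f$-block is negative definite.

Now compute it in the variables $(x,z,\xi)$. The $\xi$-block contributes $\sum_um_u$ by Lemma \ref{lemring}. After eliminating $\xi$, the $z$-block contributes nothing by \eqref{concave}. The final Schur complement is $D^2\mathcal M\ge0$, which contributes the full dimension $\sum_u3+2\sum_vn_v$ of $x$. Since $N=\sum_um_u+\sum_vn_v$, the index is
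\[
2N-\sum_u(m_u+3)-2\sum_vn_v=\sum_u(m_u-3).
\]

\emph{Step 5: compactness and openness.} Let $\mathcal Z(\mathcal T)$ be the set of equilibria obtained from all minimizers of $\mathcal M$. It is a continuous image of a compact set. The set of all equilibria is semialgebraic, so $E$ has finitely many critical values.

Let $\tilde y$ be an equilibrium sufficiently close to $y\in\mathcal Z(\mathcal T)$. Then $E(\tilde y)=E(y)$. Together with its maximizing $f$, it has nearby coordinates $(\tilde x,\tilde z,\tilde\xi)$ at which $\mathcal L$ is stationary. Uniqueness in Lemma \ref{lemring} gives $\tilde\xi=\xi(\tilde z)$, and concavity gives $\tilde z=z(\tilde x)$. Thus $\mathcal M(\tilde x)=\mathcal M(x)$, and $\tilde y\in\mathcal Z(\mathcal T)$.
\end{proof}

\section{Counting saddle points of prescribed index}
\subsection{Distinct trees and dense packings}
An isomorphism of rooted trees is always required to preserve the numbers $M_v$ and $m_v$.

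\begin{lemma}\label{lemdist}
Let $\mathcal T$ and $\mathcal T'$ satisfy Assumption A. If a member of $\mathcal Z(\mathcal T)$ and a member of $\mathcal Z(\mathcal T')$ agree up to an isometry and relabeling, then the trees are isomorphic.
\end{lemma}
\begin{proof}
Identify the two configurations, and join two charges if their distance is at most $N^{-1/2}$. By Lemma \ref{lemring}, consecutive charges of a ring $u$ are at distance at most $Q(NM_u)^{-1/2}$. All other charges are at distance at least $(M_u/N)^{1/2}/Q$ from this ring. Hence the ring is a connected component of the graph, with at least $M_u^{1.4}$ joined pairs. Any other component lies in a single face $v$ and has at most $CM_v^{1.1}$ joined pairs, by Lemma \ref{lemadm}.

Suppose that $v\in\mathcal T$ and $v'\in\mathcal T'$ enclose the same charges, as the roots do. A child $u$ of $v$ has $M_u^{1.4}>CM_v^{1.1}$. Its ring therefore cannot consist of free charges of $v'$ or of a descendant of $v'$. So it is a ring of $\mathcal T'$ inside $v'$. The same holds with the trees exchanged, and thus the outermost rings inside $v$ and $v'$ coincide. Each such ring determines the charges on its smaller side, so we may continue by induction.
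\end{proof}

Put $\delta(M)=(\log\log M)^{-2}$.

\begin{lemma}\label{lempack}
Let $M$ be sufficiently large, with $M\le N^{1-\eta}$ or $M=N$. There are integers $P_1,\dots,P_B$ with
\[
M^{1-\eta}\Lambda(M)^{-1/2}\le P_i\le M^{1-\eta},\qquad\sum_iP_i\ge(1-C\delta(M))M,
\]
such that closed caps of masses $(1+M^{-\eta})P_i$ fit disjointly in an open cap of mass $M$, or in $S^2$ if $M=N$.
\end{lemma}
\begin{proof}
Let $p=\lceil4\log(1/\delta(M))\rceil$, let $\varrho_0$ be the radius of a cap of mass $M^{1-\eta}$, and put $\varrho_j=2^{-jp}\varrho_0$. For $j=1,\dots,p$, add a maximal disjoint family of open caps of radius $\varrho_j$ in the region not yet covered. Let $\pi_j$ be the uncovered fraction, with $\pi_0=1$.

The points within $\varrho_j$ of the outer boundary or of the boundary of an earlier cap make up a fraction at most $C2^{-p}$. Every other point uncovered before step $j$ lies within $2\varrho_j$ of a new center. Therefore $\pi_j\le\frac34\pi_{j-1}+C2^{-p}$, and $\pi_p\le C\delta(M)$.

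The smallest mass is at least $4^{-p^2}M^{1-\eta}/C$, and $p^2=o(\log\Lambda(M))$. Multiply each mass by $1-\delta(M)$ and round down to obtain the $P_i$.
\end{proof}

\subsection{Exponential lower bound}
\begin{theorem}\label{thmmain}
For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $N_0$ such that the logarithmic energy on $S^2$ satisfies
\[
\mathcal N(N,k)\ge e^{cN}
\]
for all $N\ge N_0$ and all integers $k$ with $\varepsilon N\le k\le(1-\varepsilon)N$.
\end{theorem}
\begin{proof}
Let $N_0$ be large in terms of $\varepsilon$. We build trees from the root downward, writing $\delta_v=\delta(M_v)$.

If $M_v\ge N_0$, apply Lemma \ref{lempack} and give $v$ children with $m_i=\lceil\delta_vP_i\rceil$ and $M_i=P_i-m_i$. Call such a vertex $v$ \emph{upper}. If a vertex $v$ produced in this way has $M_v<N_0$, call it \emph{basic}. Apply Lemma \ref{lempack} once more, and give it children that are leaves, of two kinds:
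\begin{itemize}
\item For $i\le3$, take $m_i=\lceil\delta_vP_i\rceil$ and any integer $M_i\in[P_i/4,P_i/2]$. These leaves will distinguish the trees.
\item For $i>3$, take any integer $m_i\in[\delta_vP_i,(1-\delta_v)P_i]$ and $M_i=P_i-m_i$. These leaves will fix the index.
\end{itemize}
All $M_v$ are at least $N_0^{1/2}$, and every choice satisfies Assumption A.

Along a path from the root, $\log\log M_v$ decreases by at least $\eta$ at each step. The sum of the $\delta_v$ along any path is therefore at most
\[
\delta_*=\frac C{\eta\log\log N_0},
\]
independently of $N$. Counting for each charge the vertices that enclose it, and iterating Lemma \ref{lempack}, we get
\begin{equation}\label{budget}
\sum_v\delta_vM_v\le\delta_*N,\qquad\sum_{v\text{ basic}}M_v\ge(1-C\delta_*)N.
\end{equation}

If all leaves of the second kind have their smallest $m_i$, then \eqref{index} and \eqref{budget} give $k(\mathcal T)\le C\delta_*N$. If they all have their largest $m_i$, the children of each basic $v$ contribute at least $(1-C\delta_v)M_v$. In that case $k(\mathcal T)\ge(1-C\delta_*)N$. Choose $N_0$ so that $C\delta_*\le\varepsilon$. Raising one $m_i$ by one raises the index by one, so some choice gives $k(\mathcal T)=k$. Fix this choice.

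The numbers $M_1,M_2,M_3$ below each basic vertex do not affect the index. They can be chosen in at least $\prod_{v\text{ basic}}(M_v^{1-2\eta}/5)^3$ ways. An isomorphism class, together with an ordering of the children at every upper vertex, determines each of these triples up to permutation. If $B_v$ is the number of children of $v$, then $B_v\le M_u$ for each child $u$. Hence the number of orderings is at most
\[
\prod_{v\text{ upper}}B_v!\le\prod_{v\text{ upper}}M_v\prod_{v\text{ basic}}M_v.
\]
Every upper vertex has at least three children, so $M_v^2\le\prod_{u\text{ child of }v}M_u$. Multiplying over the upper vertices gives $\prod_{\text{upper}}M_v\le\prod_{\text{basic}}M_v$. The number of isomorphism classes is thus at least
\[
\prod_{v\text{ basic}}\frac{(M_v^{1-2\eta}/5)^3}{6M_v^2}\ge2^{\#\{\text{basic vertices}\}}\ge2^{N/(2N_0)},
\]
where the last step uses \eqref{budget}.

By Theorem \ref{thmtree}, each class gives a nonempty open and closed subset of the equilibria modulo isometries and relabeling, on which the index is $k$. These subsets are disjoint by Lemma \ref{lemdist}. The theorem follows with $c=(\log2)/(2N_0)$.
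\end{proof}

\begin{remark}
The exponent has the right order in $N$ up to a logarithm. Clear denominators in the equilibrium equations, and add for each $i$ a variable inverse to $\prod_{j\ne i}|y_i-y_j|^2$. This gives equations of degree at most $2N$ in $4N$ real variables. A real variety defined by equations of degree at most $D$ in $n$ variables has at most $D(2D-1)^{n-1}$ components \cite{Mil}. Hence $\sum_k\mathcal N(N,k)\le(4N)^{4N}$.
\end{remark}

\section{Concluding remarks}
We have shown that, for fixed $\varepsilon$ and large $N$, the logarithmic Thomson problem has exponentially many saddle points of each index between $\varepsilon N$ and $(1-\varepsilon)N$. Each of them, together with its $k$ unstable eigenvectors, is a steady state of the index-$k$ constrained saddle dynamics. Indices proportional to the dimension therefore do occur, which supports the demand for index-robust analysis. It also follows that a complete solution landscape has at least exponential size at each of these indices, even after all symmetries are removed.

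The constants $c$ and $N_0$ obtained here are far from the range of computations. The argument does not prove that the saddle points are nondegenerate modulo rotations, and it gives no exponential bound for local minima or for saddle points of bounded index. It also uses the logarithmic interaction in an essential way, since a closed curve shields its interior only in two-dimensional electrostatics. The corresponding statement for the interaction $1/|y-y'|$ is not proved here.

\end{document}
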